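# The typical approximation ratio of semidefinite relaxation for mixed binary quadratic minimization with Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Hong and Luo bounded the worst-case ratio of a semidefinite programming (SDP) relaxation for finding a minimum norm vector in $N$ dimensions that satisfies $Q$ out of $M$ concave quadratic constraints. On small instances with independent rank-one Gaussian constraints they observed far better ratios. We determine the order of the ratio in this random model as $M\to\infty$, for all $N\ge2$ and all $Q$, in both the real and the complex case. We also find its leading constant, except when $M,N,Q$ are all comparable or when $N$ and $M-Q$ are both bounded. The ratio has order $M/\ln M$ for $Q=1$ and fixed $N$. For $Q=M$ and $N=\lceil\ln M\rceil$ it has order $M^2/\ln^4M$ in the real case and $M/\ln^2M$ in the complex case. At both ends, typical instances therefore attain the worst-case bounds up to logarithmic factors. For fixed $N\ge2$ and $Q/M\to\alpha\in(0,1)$ the ratio converges to a constant. Nevertheless, the rule of Xu, Hong and Luo for rounding the binary variables then loses a factor of order $(M/\ln M)^2$ (real) or $M/\ln M$ (complex), even if the remaining continuous problem is solved exactly.

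**Key words.** mixed binary quadratic programming, semidefinite relaxation, average-case analysis, second moment method

**AMS subject classifications.** 90C22, 90C20, 90C59, 60B20

## 1. Introduction

Worst-case bounds for SDP relaxations are often regarded as pessimistic, because random test problems give much smaller ratios. This paper asks how far the bounds of Xu, Hong and Luo [16] for mixed binary quadratic minimization can be improved on the random instances used in their own experiments.

**The minimization model.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $h_1,\dots,h_M\in\mathbb F^N$, and let $1\le Q\le M$ and $0\le\epsilon\le1$. Consider
$$
\begin{aligned}
v_{\rm QP}=\min_{w\in\mathbb F^N,\,\beta}\quad&\|w\|^2\\
\text{s.t.}\quad&|w^Hh_i|^2\ge\beta_i+(1-\beta_i)\epsilon,\quad i=1,\dots,M,\\
&\textstyle\sum_i\beta_i=Q,\quad \beta\in\{0,1\}^M .
\end{aligned}\tag{P}
$$
This models a transmitter with $N$ antennas that admits $Q$ of $M$ users and serves them with one beam of least power. The relaxation studied in [16] is
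$$
\begin{aligned}
v_{\rm SDP}=\min_{X\succeq0,\,\beta}\quad&\operatorname{Tr}X\\
\text{s.t.}\quad&h_i^HXh_i\ge\beta_i+(1-\beta_i)\epsilon,\quad i=1,\dots,M,\\
&\textstyle\sum_i\beta_i=Q,\quad \beta\in[0,1]^M .
\end{aligned}\tag{SDP}
$$
We call $R=v_{\rm QP}/v_{\rm SDP}\ge1$ the approximation ratio. For $\epsilon=0$ it is shown in [16] that $R=O(Q^2(M-Q+1))$ when $\mathbb F=\mathbb R$ and $R=O(Q(M-Q+1))$ when $\mathbb F=\mathbb C$. The proof uses a randomization procedure that first admits the $Q$ users with the largest $\beta_i$ and then draws a beam for them.

**The random model.** Throughout, the $h_i$ are independent standard Gaussian vectors, circularly symmetric in the complex case, with $\mathbb E\,h_ih_i^H=I$. Unless stated otherwise, $\epsilon=0$. This model is tested in [16, Section 4] with $M\le16$, $N\in\{4,8\}$ and $Q/M\in\{1/4,1/2,3/4\}$. The reported mean ratios are below $4$ and change little with $N$.

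**Our Contributions.** Put $d=1$ if $\mathbb F=\mathbb R$ and $d=2$ if $\mathbb F=\mathbb C$, and put $k=M-Q$. Let $M\to\infty$, with $N\ge2$ and $Q$ depending arbitrarily on $M$.

i) The ratio $R$ has, in probability, the order of
$$
\Phi(M,N,Q)=\frac{M+N}{N+Q\ln(eM/Q)}\left(1+\frac{M}{k+N\ln(e+M/N)}\right)^{2/d}\left(\frac{k+1}{M}\right)^{2/(dN)}.\tag{1.1}
$$
For fixed $\epsilon>0$ its order is $\Phi(M,N,M)$, whatever $Q$ is (Corollary 3.3). For $Q=1$ and for $Q=M$, with suitable $N$, this is within logarithmic factors of the worst-case bounds (Corollary 3.4).

ii) We find $R$ up to a factor $1+o(1)$, except when $M,N,Q$ are all comparable or $N$ and $k$ are both bounded (Theorem 3.2). The main work is to evaluate the nonconvex problem (P) at the two ends of the range of $Q$. One function governs both ends. Let $\Lambda(a,b)$ be the root $x\ge a$ of $x-a-a\ln(x/a)=b$. Then
$$
v_{\rm QP}\simeq\frac{Q}{\Lambda\big(N,\frac2dQ\ln\frac MQ\big)}\qquad\text{if } \frac QM\to0,
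$$
$$
v_{\rm QP}\simeq c_d\left(\frac{M}{\Lambda\big(k,(N-1)\ln\frac MN\big)}\right)^{2/d}\qquad\text{if }\frac QM\to1,\ \frac NM\to0,
$$
where $c_1=2/\pi$ and $c_2=1$ (Theorems 2.2 and 2.5).

iii) For fixed $N\ge2$ and $Q/M\to\alpha\in(0,1)$, the optimal power converges to a constant. The users admitted by the procedure of [16] require power of order $(M/\ln M)^{2/d}$, the same order as admitting everybody (Theorem 4.2).

**Related Literature.** For $Q=M$, the worst-case orders $M^2$ and $M$ are due to Luo, Sidiropoulos, Tseng and Zhang [11]. Xu and Hong [15] extended the worst-case analysis of [16] to several beams. For Gaussian channels and $Q=M$, Jindal and Luo [10] found the order of the multicast capacity, which corresponds to (SDP), for fixed $N$ and for $N$ proportional to $M$. They also gave bounds for beamforming.

Problem (P) asks for an exceptional one-dimensional projection of a Gaussian point cloud. When $N/M\to0$, all such projections have nearly Gaussian empirical distributions [4]. This gives $v_{\rm QP}$ for $Q/M\to\alpha\in(0,1)$, a case we include for completeness, but it does not resolve the extreme quantiles. Bounds for $N$ proportional to $M$ appear in [12].

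For small $Q$, problem (P) is related to the largest norm of an $N\times Q$ submatrix of a Gaussian matrix. Union bounds for this norm are standard [5], and finer results are known when $N$ is much larger than $Q\ln M$ [7]. For $Q=M$, it concerns the covering of a sphere by random zones. See [9] for random coverings in fixed dimension, and [1] for a second moment analysis of these constraints with binary $w$ and $N$ proportional to $M$. We are not aware of earlier proofs of the two formulas in ii) in the stated ranges.

Our existence proofs use truncated second moments of likelihood ratios, a method developed for spiked matrix models in [3, 13]. The idea of amplifying an exponentially small second moment bound by concentration is due to Frieze [8].

**Notations.** All limits are taken as $M\to\infty$, and "w.h.p." means with probability tending to one. We write $A\simeq B$ if $A/B\to1$ in probability, and $A\asymp B$ if $\ln(A/B)$ is bounded in probability. Either relation holds if every subsequence has a further subsequence on which it holds. We may therefore assume that ratios of parameters converge in $[0,\infty]$.

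Let $H=[h_1,\dots,h_M]$, and let $H_S$ be its submatrix with columns in $S$. Matrix norms are operator norms unless stated otherwise. The letter $g$ denotes a standard Gaussian scalar in $\mathbb F$, and $q_\alpha$ is defined by $\mathbb P(|g|^2\ge q_\alpha)=\alpha$. We put $\nu=dN/2$ and $\chi_i=\|h_i\|^2/N$, and write $\chi$ for a variable with the law of $\chi_i$. Thus $2\nu\chi$ is chi-square with $2\nu$ degrees of freedom. The letters $c,C$ denote positive constants.

## 2. Optimal value of the minimization model

### 2.1. Reformulation and standard facts

By homogeneity, $v_{\rm QP}=1/\kappa$, where
$$
\kappa=\max_{\|w\|=1}\ \max_{|S|=Q}\ \min_{i\in S}|w^Hh_i|^2 .
$$
Define $J_a(x)=x-a-a\ln(x/a)$ for $a>0$, and $J_0(x)=x$. Then $\Lambda(a,b)$ is the solution $x\ge a$ of $J_a(x)=b$. It is homogeneous of degree one and increasing in $b$. Moreover,
$$
a+b\le\Lambda(a,b)\le a+b+\sqrt{2ab},\tag{2.1}
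$$
where the upper bound follows from $e^z\ge1+z+z^2/2$ with $z=\sqrt{2b/a}$. In particular, $\Lambda$ is continuous on $[0,\infty)^2$. For $x\ge a$ and $\eta>0$ we have
$$
J_a((1+\eta)x)\ge J_a(x)+\gamma_\eta x,\qquad \gamma_\eta=\eta-\ln(1+\eta)>0 .\tag{2.2}
$$

We use the following standard facts.

**(F1)** $\|H\|\simeq\sqrt M+\sqrt N$. See [2, Chapter 5] when $N/M$ has a finite positive limit. The other cases follow from (F2).

**(F2)** Let $x_1,\dots,x_m\in\mathbb F^n$ be independent, and either all standard Gaussian or all uniform on the sphere of radius $\sqrt n$. Then $\mathbb E\|\sum_ix_ix_i^H-mI\|\le C(\sqrt{mn}+n)$ [14, Theorem 4.6.1]. The complex case follows from the real case in dimension $2n$.

**(F3)** If $Y$ is chi-square with $n$ degrees of freedom, then $e^{-J_n(x)/2}$ bounds $\mathbb P(Y\ge x)$ for $x\ge n$, and bounds $\mathbb P(Y\le x)$ for $0<x\le n$. If $Y$ is binomial with mean $\mu\ge a$, then $\mathbb P(Y\le a)\le e^{-J_a(\mu)}$. These are Chernoff bounds.

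**(F4)** For a 1-Lipschitz function $f$ of a real standard Gaussian vector, each of the events $f\ge\mathbb Ef+t$ and $f\le \mathbb Ef-t$ has probability at most $e^{-t^2/2}$ [6, Theorem 5.6].

**(F5)** If $\zeta$ is uniform on the unit sphere of $\mathbb F^n$, then $\mathbb P(|\zeta^Hx|>t\|x\|/\sqrt n)\le Ce^{-ct^2}$ for every $x$. For $0<\eta<1$, this sphere has an $\eta$-net with at most $(3/\eta)^{dn}$ points [14, Theorem 3.4.6 and Corollary 4.2.13].

Finally, let $w\in\mathbb F^N$ be a unit vector and let $w'$ be uniform on the unit sphere. Then $V=1-|w^Hw'|^2$ has the beta distribution with parameters $d(N-1)/2$ and $d/2$, and
$$
\frac{z^{N-1}}{2N}\le\mathbb P\big(V^{d/2}\le z\big)\le z^{N-1},\qquad0\le z\le1 .\tag{2.3}
$$
For $d=2$ the upper bound is an equality. For $d=1$, the density of $V$ is that of the beta law with parameters $(N-1)/2$ and $1$, multiplied by an increasing function that is at least $2/(\pi(N-1))$. This gives both inequalities.

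### 2.2. The case of $Q/M\to0$

The next lemma finds $Q$ Gaussian vectors whose projections on a common direction are large and nearly equal. Its second moment argument prescribes the whole Gram matrix of these vectors, which controls all their subsets at once.

**Lemma 2.1.** *Let $G=[g_1,\dots,g_M]$ be a real standard Gaussian $n\times M$ matrix, where $n\ge1$ may depend on $M$. Suppose $Q/M\to0$, put $D=\Lambda(n,2Q\ln(M/Q))$, and fix $\delta\in(0,1)$. Then w.h.p. there are a set $S$ of size $Q$ and a vector $w\in\mathbb R^n$ such that*
$$
\|w\|^2\le1+\delta,\qquad\sum_{i\in S}\Big(w^Tg_i-\sqrt{D/Q}\Big)^2\le36\,\delta D .
$$

*Proof.* By (2.1), $n\le D$ and $Q=o(D)$. In particular, $D\to\infty$. Put $y=D/n$, so that
$$
\tfrac n2J_1(y)=Q\ln(M/Q).\tag{2.4}
$$
Let $u=Q^{-1/2}(1,\dots,1)^T\in\mathbb R^Q$ and $P=I-uu^T$. For $|S|=Q$ define the event
$$
A_S=\big\{\|G_S^TG_S-Duu^T-nP\|\le\delta D\big\}.
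$$
Let $\mathbb P_S$ be the law under which the rows of $G_S$ are independent $\mathcal N(0,yuu^T+P)$ vectors, while the other columns remain independent and standard.

We first bound $\mathbb P_S(A_S)$ from below. Under $\mathbb P_S$ we may write $G_S=\sqrt y\,xu^T+WP$, where $x\in\mathbb R^n$ and $W\in\mathbb R^{n\times Q}$ are independent and standard Gaussian. The matrix in the definition of $A_S$ is then
$$
(y\|x\|^2-D)uu^T+\sqrt y\,\big(ux^TWP+PW^Txu^T\big)+P(W^TW-nI)P .
$$
The first term has norm at most $\delta D/2$ when $|\|x\|^2/n-1|\le\delta/2$. The probability of this event is bounded below uniformly in $n$. The second term has expected norm at most $2\sqrt{DQ}$. By (F2), the third has expected norm at most $C(\sqrt{nQ}+Q)$. Both quantities are $o(D)$. Hence $\mathbb P_S(A_S)\ge c(\delta)>0$ for large $M$.

For a nonempty $T\subseteq S$, put $y_T=1+(y-1)|T|/Q$ and $x_T=|T|^{-1/2}\sum_{i\in T}g_i$. The law of $G_T$ under $\mathbb P_S$ has density
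$$
L_T=y_T^{-n/2}\exp\Big(\tfrac12\big(1-y_T^{-1}\big)\|x_T\|^2\Big)
$$
with respect to its original law. This expression does not depend on $S$. With $L_\emptyset=1$, it follows that $\mathbb E[L_{S'}\mid G_S]=L_{S\cap S'}$ for any two sets $S,S'$ of size $Q$.

On $A_S$ we have $\|x_T\|^2\le ny_T+\delta D$ for every nonempty $T\subseteq S$. Since $J_1$ is convex and $J_1(1)=0$, equation (2.4) gives
$$
\ln L_T\le\frac n2J_1(y_T)+\frac{\delta D}2\le|T|\ln\frac MQ+\frac{\delta D}{2}\qquad\text{on }A_S .
$$
Consequently,
$$
\mathbb E\big[L_S\mathbf 1_{A_S}L_{S'}\mathbf 1_{A_{S'}}\big]\le\mathbb E\big[L_S\mathbf 1_{A_S}L_{S\cap S'}\big]\le e^{\delta D/2}(M/Q)^{|S\cap S'|}.
$$
A uniformly random $S'$ contains a given $T\subseteq S$ with probability at most $(Q/M)^{|T|}$. Summing over $T$, we see that the average of $(M/Q)^{|S\cap S'|}$ is at most $2^Q$.

Let $Z$ be the average of $L_S\mathbf 1_{A_S}$ over all $S$, and let $A=\bigcup_SA_S$. For large $M$ we obtain
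$$
\mathbb P(A)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge c(\delta)^2\,2^{-Q}e^{-\delta D/2}\ge e^{-\delta D}.
$$

Now let $f(G)$ be the Frobenius distance from $G$ to the closed set $A$. The lower tail in (F4) gives $\mathbb Ef\le\sqrt{2\delta D}$. The upper tail then gives $f\le3\sqrt{\delta D}$ w.h.p. In that case there are a set $S$ and a matrix $B$ with
$$
\|G_S-B\|\le3\sqrt{\delta D},\qquad\|B^TB-Duu^T-nP\|\le\delta D .
$$
Take $w=Bu/\sqrt D$. Then $\|w\|^2\le1+\delta$, and
$$
\|G_S^Tw-\sqrt D\,u\|\le\delta\sqrt D+3\sqrt{2\delta D}\le6\sqrt{\delta D}.\qquad\square
$$

**Theorem 2.2.** *If $Q/M\to0$, then for arbitrary $N$,*
$$
\frac{Q}{v_{\rm QP}}\simeq\max_{|S|=Q}\|H_S\|^2\simeq\Lambda\Big(N,\frac2d\,Q\ln\frac MQ\Big).
$$

*Proof.* Let $n=dN$ and let $D$ be as in Lemma 2.1, so that the last expression equals $D/d$. Clearly $Q\kappa\le\max_S\|H_S\|^2$. Fix $\eta\in(0,1)$.

For a fixed unit vector $z\in\mathbb F^Q$, the variable $d\|H_Sz\|^2$ is chi-square with $n$ degrees of freedom. By (F3) and (2.2), it exceeds $(1+\eta)D$ with probability at most $(Q/M)^Qe^{-\gamma_\eta D/2}$. Take a union bound over at most $(eM/Q)^Q$ sets $S$ and over an $\eta$-net of at most $(3/\eta)^{2Q}$ vectors $z$. Since $Q=o(D)$, we get w.h.p.
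$$
d\max_S\|H_S\|^2\le\frac{1+\eta}{(1-\eta)^2}\,D .
$$

For the reverse bound, identify $\mathbb F^N$ with $\mathbb R^n$ and set $g_i=\sqrt d\,h_i$. These are real standard Gaussian vectors, and $w^Tg_i\le\sqrt d\,|w^Hh_i|$. Apply Lemma 2.1 with $Q'=Q+\lfloor\eta Q\rfloor$ in place of $Q$ and with $\delta=\eta^3/72$. The corresponding value $D'$ is at least $D$, because $x\ln(M/x)$ increases for $x\le M/e$.

The number of $i\in S$ with $w^Tg_i<(1-\eta)\sqrt{D'/Q'}$ is at most $36\delta Q'/\eta^2\le\eta Q$. Being an integer, it is at most $Q'-Q$. At least $Q$ indices remain, so w.h.p.
$$
d\,Q\kappa\ge\frac{(1-\eta)^2}{(1+\eta)^2}\,D .
$$
Since $\eta$ is arbitrary, the theorem follows. $\square$

### 2.3. The case of $Q/M\to\alpha>0$ and $N/M\to0$

In this subsection $N\ge2$ and $N/M\to0$. Put
$$
\ell=\ln(M/N),\qquad b=(N-1)\ell,\qquad\lambda=\Lambda(k,b).
$$
All three tend to infinity, and $N\ln\ell=o(b)$ and $b=o(M)$. For $t>0$ and a unit vector $w$, define
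$$
p(t)=\mathbb P(|g|<t),\qquad K_t(w)=\#\{i:|w^Hh_i|<t\}.
$$
Then $\kappa\ge t^2$ if and only if $K_t(w)\le k$ for some $w$. For fixed $w$, the count $K_t(w)$ is binomial with parameters $M$ and $p(t)$.

The first lemma uses the fact that one good beam forces a set of nearly good beams whose measure is not too small.

**Lemma 2.3.** *Fix $\eta\in(0,1/4)$. Let $t=t_M>0$ be bounded, and put $t'=(1-2\eta)t$. Then*
$$
\mathbb P(\kappa\ge t^2)\le o(1)+4N\,(\ell^2/t)^{d(N-1)}\;\mathbb P\big(\mathrm{Bin}(M,p(t'))\le k+N\big).
$$

*Proof.* By (F3), $\mathbb P(\max_i\chi_i>\ell^2)\le Ne^{\ell}e^{-N\ell^2/4}\to0$. Fix channels for which $\max_i\|h_i\|\le\ell\sqrt N$ and $K_t(w)\le k$ for some unit vector $w$.

Put $r_0=t/\ell^2$, which tends to zero. Choose $w'$ uniformly among the unit vectors with $1-|w^Hw'|^2\le r_0^2$. By (2.3), these vectors form a set of normalized measure at least $r_0^{d(N-1)}/(2N)$. Up to a scalar of modulus one,
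$$
w'=\sqrt{1-r^2}\,w+r\zeta,
$$
where $r\le r_0$ and $\zeta$ is uniform on the unit sphere of $w^\perp$.

If $|w^Hh_i|\ge t$ and $|\zeta^Hh_i|\le\eta\ell^2$, then $|w'^Hh_i|\ge t'$ for large $M$. By (F5), the expected number of $i$ with $|\zeta^Hh_i|>\eta\ell^2$ is at most $CNe^{\ell-c\eta^2\ell^2}\le N/2$. Hence $K_{t'}(w')\le k+N$ with probability at least $1/2$ over $w'$.

For these channels, the set $\{w':K_{t'}(w')\le k+N\}$ therefore has measure at least $r_0^{d(N-1)}/(4N)$. Its expected measure, over random channels, is the binomial probability in the statement. Markov's inequality completes the proof. $\square$

The second lemma shows that this estimate is sharp when nearly all users must be admitted.

**Lemma 2.4.** *Suppose $k/M\to0$. Fix $\delta\in(0,1)$ and choose $t$ with $p(t)=(1-\delta)\lambda/M$. Then $\kappa\ge t^2$ w.h.p.*

*Proof.* Write $p=p(t)$ and $K=K_t$. By (2.1), $p\to0$. We may assume that $k/\lambda\to\rho\in[0,1]$. If $\rho=1$, any fixed $w$ satisfies $K(w)\le k$ w.h.p., by Chebyshev's inequality.

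Suppose $\rho<1$. Then $b/\lambda\to J_\rho(1)>0$, so $\lambda=O(N\ell)$. Decreasing $\delta$ only strengthens the claim, so assume $1-\delta>\rho$. Choose constants $\theta\in[0,1)$ and $\eta\in(0,1)$ such that
$$
(1-\delta)(1-\theta+\theta\ln\theta)<(1-\eta)J_\rho(1),\tag{2.5}
$$
with $\theta=0$ if $\rho=0$, and with $0<(1-\delta)\theta<\rho$ otherwise. This is possible because, at $\theta=\rho/(1-\delta)$, the left side of (2.5) equals $J_\rho(1-\delta)<J_\rho(1)$. Here $0\ln0=0$ and $0^0=1$.

For a unit vector $w$ define
$$
L_w=\frac{\theta^{K(w)}}{(1-(1-\theta)p)^M},\qquad B_w=\big\{K(w)\le k,\ L_w\le e^{(1-\eta)b}\big\}.
$$
We have $\mathbb EL_w=1$. Under the law with density $L_w$, the count $K(w)$ is binomial with success probability $\theta p/(1-(1-\theta)p)$. Under that law, $K(w)/\lambda\to(1-\delta)\theta$ in probability, and $K(w)=0$ if $\theta=0$. Also, $\lambda^{-1}\ln L_w$ tends in probability to the left side of (2.5). Hence $\mathbb E[L_w\mathbf 1_{B_w}]\to1$.

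Let $Z=\int L_w\mathbf 1_{B_w}\,dw$, where $dw$ is the uniform probability measure on the sphere. Then $\mathbb EZ\to1$, and $Z>0$ implies $\kappa\ge t^2$. Since $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$, it suffices to prove $\mathbb EZ^2\le1+o(1)$.

For unit vectors $w,w'$ put $U=-\frac d2\ln(1-|w^Hw'|^2)$. Given $w^Hh_1$, the variable $w'^Hh_1$ is Gaussian with variance $e^{-2U/d}$. The Gaussian measure of a ball in $\mathbb F$ is largest when the ball is centered, and $p(at)\le a^dp(t)$ for $a\ge1$. Therefore
$$
p_2:=\mathbb P\big(|w^Hh_1|<t,\ |w'^Hh_1|<t\big)\le p^2e^U .
$$
For large $M$ it follows that
$$
\mathbb E[L_wL_{w'}]=\left(1+\frac{(1-\theta)^2(p_2-p^2)}{(1-(1-\theta)p)^2}\right)^M\le\exp\big(2Mp^2(e^U-1)\big).
$$

Put $U_0=(1-\eta/2)\ell$. For $U\le U_0$ we have $e^U-1\le Ue^{U_0}$, so the last bound is at most $e^{\omega(N-1)U}$, where
$$
\omega=\frac{2Mp^2e^{U_0}}{N-1}=O\big(\ell^2e^{-\eta\ell/2}\big)\to0 .
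$$
For $U>U_0$ we use the truncation instead: $\mathbb E[L_w\mathbf 1_{B_w}L_{w'}]\le e^{(1-\eta)b}$.

When $w,w'$ are independent and uniform, (2.3) gives $\mathbb P((N-1)U>x)\le e^{-x}$. Thus
$$
\mathbb EZ^2\le\frac1{1-\omega}+e^{(1-\eta)b}\,e^{-(1-\eta/2)b}=1+o(1).\qquad\square
$$

**Theorem 2.5.** *Let $N\ge2$ and $N/M\to0$.*

*(i) If $Q/M\to\alpha\in(0,1)$, then $v_{\rm QP}\simeq1/q_\alpha$. This value is attained asymptotically by fixing any direction $w$ in advance and admitting the $Q$ users with the largest $|w^Hh_i|$.*

*(ii) If $Q/M\to1$, then $v_{\rm QP}\simeq c_d(M/\lambda)^{2/d}$, where $c_1=2/\pi$ and $c_2=1$.*

*Proof.* (i) For a fixed unit vector $w$, the $Q$th largest of the numbers $|w^Hh_i|^2$ tends to $q_\alpha$ in probability. Conversely, fix $t$ with $t^2>q_\alpha$, and choose $\eta$ so small that $p(t')>1-\alpha$. The binomial probability in Lemma 2.3 is then at most $e^{-cM}$, while its prefactor is $e^{O(N\ln\ell)}=e^{o(M)}$. Hence $\kappa<t^2$ w.h.p.

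(ii) Let $\lambda'=\Lambda(k+N,b)$. Since $N=o(b)$, continuity and homogeneity of $\Lambda$ give $\lambda'/\lambda\to1$. Fix $\eta\in(0,1/4)$ and choose $t$ so that $Mp(t')=(1+\eta)\lambda'$.

We have $t^d\ge p(t')\ge e^{-\ell}$, so the prefactor in Lemma 2.3 is at most $4N\ell^{4N}e^b=e^{b+o(b)}$. By (F3) and (2.2), the binomial probability is at most $e^{-b-\gamma_\eta b}$. Hence $\kappa<t^2$ w.h.p.

As $t\to0$ we have $p(t)^{2/d}/t^2\to c_d$. Combining the upper bound with Lemma 2.4, and letting $\eta$ and $\delta$ tend to zero, gives $c_d\kappa\simeq(\lambda/M)^{2/d}$. $\square$

## 3. Approximation bounds for the SDP relaxation

### 3.1. The value of the relaxation

A matrix $X\succeq0$ extends to a feasible point of (SDP) if and only if
$$
\sum_i\min\{1,h_i^HXh_i\}\ge Q .\tag{3.1}
$$
For any set $W$ of users, every feasible $\beta$ satisfies $\sum_{i\in W}\beta_i\ge|W|-k$. Hence
$$
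v_{\rm SDP}\ge\frac{|W|-k}{\|\sum_{i\in W}h_ih_i^H\|},\qquad\text{and in particular}\qquad v_{\rm SDP}\ge\frac Q{\|H\|^2}.\tag{3.2}
$$
Define $\tau\in(0,1]$ and, when $Q<M$, define $s>0$ by
$$
\nu J_1(\tau)=\ln\frac M{k+1},\qquad\mathbb E\min\{1,s\chi\}=\frac QM .\tag{3.3}
$$

**Lemma 3.1.**

*(a) If $Q/M\to0$, then $v_{\rm SDP}\simeq Q/(\sqrt M+\sqrt N)^2$.*

*In the remaining cases let $N/M\to0$ and $Q/M\to\alpha\in(0,1]$.*

*(b) If $N\to\infty$, then $v_{\rm SDP}\simeq\alpha$ for $\alpha<1$, and $v_{\rm SDP}\simeq1/\tau$ for $\alpha=1$.*

*(c) If $N$ is fixed and $k\to\infty$, then $v_{\rm SDP}\simeq s$.*

*(d) In cases (b) and (c), and also when $N$ and $k$ are both fixed, $v_{\rm SDP}\asymp(M/(k+1))^{1/\nu}$.*

*Proof.* Fix $\delta\in(0,1)$.

(a) The lower bound follows from (3.2) and (F1). Let $v$ and $z$ be top left and right unit singular vectors of $H$. Up to a scalar of modulus one, $z$ is uniform on the unit sphere of $\mathbb F^M$, so $\mathbb E\sum_i|z_i|^4\le3/M$. Take $X=a\,vv^H/\|H\|^2$ with $a=(1+\delta)Q$. Then $h_i^HXh_i=a|z_i|^2$. Since $\min\{1,x\}\ge x-x^2$, the left side of (3.1) is at least $a-a^2\sum_i|z_i|^4$. The subtracted term has expectation $o(Q)$, so $X$ is feasible w.h.p.

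(b) If $\alpha<1$, the lower bound again follows from (3.2) and (F1). Since $\chi\to1$ in probability, $X=(\alpha+\delta)I/N$ satisfies (3.1) w.h.p.

Let $\alpha=1$. We have $J_1((1-\delta)\tau)\ge J_1(\tau)+\delta^2/2$. By (F3), the expected number of users with $\chi_i\le(1-\delta)\tau$ is at most $(k+1)e^{-\nu\delta^2/2}$. Thus w.h.p. there are at most $k$ of them, and $X=I/(N(1-\delta)\tau)$ is feasible.

For the lower bound put $x=(1+\delta)\tau$. If $x\ge1$, the second inequality in (3.2) gives $v_{\rm SDP}\ge(1-\delta)/x$ w.h.p. Suppose $x<1$. Integrating the gamma density and using Stirling's formula,
$$
\mathbb P(\chi\le x)\ge\frac{(\nu x)^\nu e^{-\nu x}}{\Gamma(\nu+1)}\ge\frac{c}{\sqrt\nu}\,e^{-\nu J_1(x)} .
$$
Moreover,
$$
J_1(\tau)-J_1(x)\ge\ln(1+\delta)-\frac\delta{1+\delta}>0 .
$$
The set $W=\{i:\chi_i\le x\}$ therefore satisfies $|W|/(k+N)\to\infty$ in probability. The directions of the $h_i$ are independent of their norms. Hence (F2), applied conditionally on the norms, gives $\|\sum_{i\in W}h_ih_i^H\|\le(1+\delta)x|W|$ w.h.p. By (3.2), we again have $v_{\rm SDP}\ge(1-\delta)/x$ w.h.p.

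(c) Put $\varphi(a)=\mathbb E(1-a\chi)_+$ and $\psi(a)=\mathbb E[a\chi\mathbf 1_{\{a\chi\le1\}}]$. Then $\varphi(s)=k/M$ and $s\ge Q/M$. The function $\varphi$ is continuous and strictly decreasing.

As $x\to0$, the probability $\mathbb P(\chi\le x)$ is asymptotic to a positive multiple of $x^\nu$. So, as $a\to\infty$, both $\varphi(a)$ and $\psi(a)$ are asymptotic to positive multiples of $a^{-\nu}$. It follows that
$$
s\asymp(M/k)^{1/\nu},\qquad M\psi(s)\asymp k,\qquad\varphi((1+\delta)s)\le(1-c)\varphi(s),
$$
where $c>0$ does not depend on $M$.

The sum $\sum_i(1-(1+\delta)s\chi_i)_+$ thus has mean at most $(1-c)k$ and variance at most $k$. It is at most $k$ w.h.p., which means that $X=(1+\delta)sI/N$ satisfies (3.1).

For the lower bound take $W=\{i:s\chi_i\le1\}$. The variable $|W|-k$ has mean $M\psi(s)$. By rotation invariance, the matrix $s\sum_{i\in W}h_ih_i^H$ has mean $M\psi(s)I$. The variances of $|W|$ and of the entries of this matrix are $O(k)$. Chebyshev's inequality and (3.2) give $v_{\rm SDP}\ge(1-\delta)s$ w.h.p.

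(d) By (3.3), $\tau=e^{\tau-1}((k+1)/M)^{1/\nu}$. Together with the estimate of $s$ above, this proves the claim in cases (b) and (c).

If $N$ and $k$ are fixed, each of the $k+1$ smallest $\chi_i$ is $\asymp M^{-1/\nu}$. The upper bound follows by taking $X=I/(N\min_i\chi_i)$. The lower bound follows from (3.2), with $W$ the set of these $k+1$ users. $\square$

### 3.2. Analysis of the approximation ratio

**Theorem 3.2.** *Let $\epsilon=0$, $N\ge2$ and $M\to\infty$, and let $\tau,s$ be given by (3.3).*

*(i) If $Q/M\to0$, then*
$$
R\simeq\frac{(\sqrt M+\sqrt N)^2}{\Lambda\big(N,\frac2dQ\ln\frac MQ\big)} .
$$

*(ii) Let $N/M\to0$ and $Q/M\to\alpha\in(0,1)$. Then $R\simeq1/(\alpha q_\alpha)$ if $N\to\infty$, and $R\simeq1/(sq_\alpha)$ if $N$ is fixed.*

*(iii) Let $N/M\to0$ and $Q/M\to1$, and put*
$$
v^*=c_d\left(\frac{M}{\Lambda\big(k,(N-1)\ln\frac MN\big)}\right)^{2/d}.
$$
*Then $R\simeq\tau v^*$ if $N\to\infty$. If $N$ is fixed, then $R\simeq v^*/s$ when $k\to\infty$, and $R\asymp M^{-1/\nu}v^*$ when $k$ is fixed.*

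*(iv) If $N/M\to\infty$, then $R\simeq1$. If $N/M$ and $Q/M$ are bounded away from zero, then $R\asymp1$.*

*Proof.* Parts (i)–(iii) follow from Theorem 2.2, Theorem 2.5 and Lemma 3.1.

If $N/M\to\infty$, then $\|H^HH/N-I\|\to0$ in probability by (F2). For any $S$ of size $Q$, the least norm solution of $H_S^Hw=(1,\dots,1)^T$ therefore has $\|w\|^2\simeq Q/N$. This matches the lower bound (3.2).

It remains to treat the case where $M,N,Q$ are comparable. By (3.2), $v_{\rm SDP}\ge c$ w.h.p., so it suffices to show that $v_{\rm QP}$ is bounded in probability. Otherwise there are numbers $a_M\to\infty$ for which $\mathbb P(v_{\rm QP}>a_M)$ stays away from zero along a subsequence. Require all $M$ users to be served, and restrict $w$ to its first $N'=\max\{2,\lceil M/\sqrt{a_M}\rceil\}$ coordinates. This cannot decrease the optimal value. By Theorem 2.5(ii), the new value is w.h.p. at most $(M/N')^2\le a_M$, a contradiction. $\square$

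In the complex case $q_\alpha=\ln(1/\alpha)$. For $N\to\infty$ the limit in (ii) is then $1/(\alpha\ln(1/\alpha))$, which is never below $e$.

**Corollary 3.3.** *Let $M\to\infty$, with arbitrary $N\ge2$ and $1\le Q\le M$, and let $\Phi$ be given by (1.1). If $\epsilon=0$, then $R\asymp\Phi(M,N,Q)$. If $\epsilon\in(0,1]$ is fixed, then $R\asymp\Phi(M,N,M)$.*

*Proof.* Let $\epsilon=0$. Every sequence of parameters has a subsequence covered by Theorem 3.2, and $\Lambda(a,b)\asymp a+b$ by (2.1). In case (i), the first factor of (1.1) has the order of $R$, and the other two have order one. In case (ii), and in case (iv) with $Q/M$ bounded away from zero, all three factors have order one. In case (iii), the first factor has order one and the second has the order of $v^*$. The third has the order of $1/v_{\rm SDP}$, by Lemma 3.1(d).

For $\epsilon>0$, all right-hand sides in the quadratic constraints lie in $[\epsilon,1]$. Each of $v_{\rm QP}$ and $v_{\rm SDP}$ is therefore between $\epsilon$ and $1$ times its value for $Q=M$. $\square$

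**Corollary 3.4.** *Let $\epsilon=0$. For $Q=1$ and fixed $N\ge2$,*
$$
R\simeq\frac{dM}{2\ln M}.
$$
*For $Q=M$ and $N=\lceil\ln M\rceil$,*
$$
R\asymp\Big(\frac{M}{\ln^2M}\Big)^{2/d}.
$$
*The largest order of $R$ over all choices of $N\ge2$ and $Q$ is $M^2/\ln^4M$ in the real case and $M/\ln M$ in the complex case.*

*Proof.* The two displays follow from Theorem 3.2(i) and Corollary 3.3. It remains to bound $\Phi$ from above.

If $Q\le M/2$, the last two factors of (1.1) are bounded and $Q\ln(eM/Q)\ge\ln M$. Hence $\Phi=O(M/\ln M)$.

If $Q>M/2$, put $x=k+N\ln(e+M/N)\ge k+1$. Then
$$
\Phi^{d/2}\le C\big(1+(M/x)^{1-1/N}\big).
$$
For $N\ge\sqrt M$ this is $O(\sqrt M)$. For $N<\sqrt M$ we have $M/x\le B:=2M/(N\ln M)$, and $B\ge M^{1/3}$ for large $M$. With $z=(\ln M)/N$,
$$
(M/x)^{1-1/N}\le BM^{-1/(3N)}=\frac{2M}{\ln^2M}\,ze^{-z/3}=O\Big(\frac M{\ln^2M}\Big).\qquad\square
$$

The worst-case bounds in [11, 16] are $O(M)$ for $Q=1$ and $O(M^{2/d})$ for $Q=M$. Thus, in these two cases, restricting attention to Gaussian channels cannot improve a bound that is independent of $N$ by more than a power of $\ln M$. Table 3.1 collects the first-order results.

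**Table 3.1.** *Optimal values up to a factor $1+o(1)$, for $\epsilon=0$ and $N\ge2$.*

| Parameters | $v_{\rm QP}$ | $v_{\rm SDP}$ |
|---|---|---|
| $Q/M\to0$ | $Q/\Lambda(N,\frac2dQ\ln\frac MQ)$ | $Q/(\sqrt M+\sqrt N)^2$ |
| $Q/M\to\alpha\in(0,1)$, $N/M\to0$ | $1/q_\alpha$ | $\alpha$ if $N\to\infty$; $s$ if $N$ is fixed |
| $Q/M\to1$, $N/M\to0$ | $c_d\big(M/\Lambda(k,(N-1)\ln\frac MN)\big)^{2/d}$ | $1/\tau$ if $N\to\infty$; $s$ if $N$ is fixed and $k\to\infty$ |
| $N/M\to\infty$ | $Q/N$ | $Q/N$ |

## 4. A lower bound for the randomization procedure

In this section $\epsilon=0$, $N\ge2$ is fixed, and $Q/M\to\alpha\in(0,1)$. This extends the experiments of [16] to large $M$. Let $s_\alpha$ solve $\mathbb E\min\{1,s_\alpha\chi\}=\alpha$. By Theorem 3.2(ii), $R$ converges in probability to $1/(s_\alpha q_\alpha)$.

Let $(\bar X,\bar\beta)$ be any optimal solution of (SDP), and let $\bar\beta_{[Q]}$ be the $Q$th largest entry of $\bar\beta$. The procedure of [16] admits the set
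$$
\mathcal I=\{i:\bar\beta_i\ge\bar\beta_{[Q]}\}.
$$
It then scales Gaussian samples until they serve all of $\mathcal I$. However many samples are drawn, the resulting power is at least
$$
v(\mathcal I)=\min\{\|w\|^2:|w^Hh_i|\ge1\ \text{for all } i\in\mathcal I\}.
$$
We first show that the relaxation favors no direction in the limit.

**Lemma 4.1.** *We have $\bar\beta_i=\min\{1,h_i^H\bar Xh_i\}$ for all $i$, and $\bar X\to(s_\alpha/N)I$ in probability.*

*Proof.* Equality holds in (3.1) at $\bar X$, since otherwise $\bar X$ could be scaled down. As $\bar\beta_i\le\min\{1,h_i^H\bar Xh_i\}$ and $\sum_i\bar\beta_i=Q$, the first claim follows.

Put $F(X)=\mathbb E\min\{1,h_1^HXh_1\}$. The empirical average $M^{-1}\sum_i\min\{1,h_i^HXh_i\}$ has Lipschitz constant at most $M^{-1}\sum_i\|h_i\|^2$, which is bounded in probability. It therefore converges to $F$ in probability, uniformly on bounded sets of matrices $X\succeq0$. Together with Lemma 3.1(c), this gives $\operatorname{Tr}\bar X\to s_\alpha$ and $F(\bar X)\to\alpha$ in probability.

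Given $\chi_1$, the variable $h_1^HXh_1$ has mean $\chi_1\operatorname{Tr}X$. Jensen's inequality yields
$$
F(X)\le\mathbb E\min\{1,\chi\operatorname{Tr}X\}.
$$
If $X$ is not a multiple of $I$, this inequality is strict. Indeed, for $\chi_1$ near $1/\operatorname{Tr}X$, the variable $h_1^HXh_1$ lies on each side of $1$ with positive conditional probability. Thus $(s_\alpha/N)I$ is the only $X\succeq0$ with $\operatorname{Tr}X=s_\alpha$ and $F(X)=\alpha$. The second claim follows by compactness. $\square$

**Theorem 4.2.** *Let $\epsilon=0$, let $N\ge2$ be fixed, and let $Q/M\to\alpha\in(0,1)$. Then*
$$
\frac{v(\mathcal I)}{v_{\rm QP}}\asymp v(\mathcal I)\asymp\Big(\frac M{\ln M}\Big)^{2/d}.
$$

*Proof.* By Theorem 2.5(i), $v_{\rm QP}\asymp1$. The upper bound on $v(\mathcal I)$ follows by serving all users and applying Theorem 2.5(ii) with $k=0$.

For the lower bound let $W=\{i:2\le s_\alpha\chi_i\le3\}$. W.h.p. $|W|\ge cM$ and, by Lemma 4.1, $\bar X\succeq(s_\alpha/(2N))I$. In that case $\bar\beta_i=1$ for every $i\in W$, so $W\subseteq\mathcal I$.

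The set $W$ depends only on the norms of the channels. Given these norms, the directions $u_i=h_i/\|h_i\|$ are independent and uniform. Since $N\ge2$, each fixed unit vector $z$ satisfies $\mathbb P(|z^Hu_i|\le r)\ge c'r^d$ for $0<r<1$.

Take $r=(C\ln M/M)^{1/d}$ and an $r$-net of the unit sphere. When $|W|\ge cM$, the conditional probability that some net point $z$ has $|z^Hu_i|>r$ for all $i\in W$ is at most
$$
(3/r)^{dN}\exp(-cc'Mr^d).
$$
This tends to zero if $C$ is large enough. Hence w.h.p., for every unit vector $w$, some $i\in\mathcal I$ satisfies
$$
|w^Hh_i|^2\le(2r)^2\cdot\frac{3N}{s_\alpha}.
$$
It follows that $v(\mathcal I)\ge s_\alpha/(12Nr^2)$, as required. $\square$

**Remark.** The loss in Theorem 4.2 comes from the order of the two rounding steps. By Theorem 2.5(i), fixing a direction first and admitting its $Q$ strongest users is asymptotically optimal on the same instances.

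## 5. Conclusion and Discussion

We have determined how far the bounds of [16] for the minimization model can be improved on independent Gaussian channels. For $\epsilon=0$, the ratio is bounded in probability when $Q/M$ stays away from $0$ and $1$. For $Q=1$ and for $Q=M$, with suitable $N$, only logarithmic improvements are possible. For fixed $N\ge2$ and $Q/M\to\alpha\in(0,1)$, the relaxation estimates the optimal power within a constant factor, but its binary variables select a set of users that costs polynomially more.

These statements are asymptotic and do not contradict the experiments of [16], where $M\le16$ and $M/N\le4$. They show that the small ratios and the weak dependence on $N$ seen there do not extend to all parameters.

Two questions remain open. We have not found the leading behavior of $R$ when $M,N,Q$ are all comparable, or when $N$ and $M-Q$ are both fixed. Also, Lemmas 2.1 and 2.4 only prove existence. We do not know whether the optimal constants can be reached in polynomial time when $N$ grows and either $N\asymp Q\ln(M/Q)$ or $M-Q=O(N\ln(M/N))$.
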